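\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\Sch}{\mathcal S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Posterior convergence without domination]{Posterior convergence for truncated unknowns in undominated statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear inverse problem with white noise is considered for an unknown that is a random series with independent, identically distributed, centered coefficients. Unless the operator $L$ from the coefficients to the signal is Hilbert--Schmidt, the problem has no likelihood function. We determine the Schatten classes on which the posterior distributions of the truncated series, evaluated at the actual observation, nevertheless converge to the true posterior distribution. The coefficient distribution may be any distribution that becomes log-concave after Gaussian smoothing, for example a log-concave or a compactly supported one. Convergence in probability holds for all $L\in\Sch_p$ if and only if $p\le 4(k-1)$, where $k$ is the order of the first non-vanishing odd moment of the coefficients. Thus $p=8$ is the exact threshold for skewed priors, and every finite $p$ is allowed for symmetric priors. Beyond the threshold, the approximated posterior distribution of a fixed coefficient can run to the end of its support. As an application, Besov priors are shown to be discretization invariant in planar X-ray tomography.
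\end{abstract}

\keywords{Statistical inverse problems, undominated models, discretization invariance, Besov priors, Schatten classes}
\subjclass[2020]{Primary: 60B10, 65J22; Secondary: 62C10, 47B10}

\maketitle

\section{Introduction}

Function-valued unknowns in Bayesian inversion are often modeled as random series $X=\sum_j\xi_j\phi_j$, where the coefficients $\xi_j$ are independent and have a common distribution $\nu$ with mean zero. Suppose that the image of $X$ under a linear operator $A$ is observed in Gaussian white noise $\varepsilon$ over a Hilbert space $H$. With $Le_j=A\phi_j$, the observation is
\begin{equation}\label{model}
Y=L\xi+\varepsilon,\qquad L:\ell^2\to H .
\end{equation}
Only $n$ terms of the series can be kept in a computation. One therefore writes down the Bayes formula of the $n$-term model and inserts into it the observation $Y$, which was produced by the entire series. The basic question is whether the result approaches the posterior distribution of $X$ as $n\to\infty$.

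Lasanen \cite{las} gave general positive answers for \emph{dominated} problems, in which the conditional distributions of $Y$ given the unknown have densities with respect to one fixed measure. Her paper ends by pointing out that the question is open for the problems outside her results and those of \cite{sari,petteri}. The problem \eqref{model} is dominated exactly when $L$ is Hilbert--Schmidt. This already excludes X-ray tomography with the edge-preserving Besov prior of Lassas, Saksman and Siltanen \cite{lss}. We treat three topics.
\begin{enumerate}
\item[(i)] Posterior convergence for non-Gaussian priors in the undominated case.
\item[(ii)] The exact point on the Schatten scale at which the convergence breaks down.
\item[(iii)] Consequences for Besov priors and tomography.
\end{enumerate}
We call $\nu$ admissible if its convolution with some Gaussian distribution is log-concave (Definition \ref{adm}). Let $k$ be the order of the first non-vanishing odd moment of $\nu$, with $k=\infty$ for symmetric $\nu$. Our main result, Corollary \ref{main}, reads as follows.

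\smallskip
{\it Let $\nu$ be admissible and $0<p<\infty$. The approximated posterior distributions converge in probability to the posterior distribution for every $L$ in the Schatten class $\Sch_p$ if and only if $p\le4(k-1)$.}

\subsection{Case (i): Convergence without a likelihood}

Theorem \ref{conv} shows that, for $p\le 4(k-1)$, the posterior distribution of any finite set of coefficients converges in expected total variation. The convergence is uniform over all orthogonal projections of the data, so the unknown and the observation may be refined independently of each other. Theorem \ref{func} adds weak convergence in function spaces and, for log-concave $\nu$, norm convergence of the conditional mean estimates. No relation between the functions $\phi_j$ and the singular vectors of $L$ is assumed.

In the absence of a likelihood there is no limiting Bayes formula to compare with. Instead we compare the densities of finite-dimensional data under the truncated model and under the full model. These densities may be almost mutually singular. We prove that their ratio is nevertheless almost constant along any subspace of bounded dimension, and this is all that the posterior distribution of finitely many coefficients depends on. The proof treats first symmetric bounded coefficients, then asymmetric bounded coefficients, and finally unbounded ones.

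\subsection{Case (ii): Diverging approximations}

The exponent $4(k-1)$ has the following informal explanation. Suppose that a retained coefficient $\xi$ and a neglected coefficient $\xi'$ are observed together through $\lambda(\xi+\xi')$ plus noise. The approximated posterior mean of $\xi$ then has a bias of order $\lambda^{2(k-1)}$. The biases of $N$ such pairs have the same sign, so the normalized sum of the retained coefficients is displaced by about $(N\lambda^{4(k-1)})^{1/2}$. The pairs contribute only about $N\lambda^p$ to $\|L\|_p^p$. One further observation passes the displacement on to the first coefficient.

Theorem \ref{div} turns this into a single injective operator that lies in every $\Sch_p$ with $p>4(k-1)$ and for which the approximations diverge. The priors converge, the forward map is linear and compact, and for log-concave $\nu$ all approximated posterior distributions are log-concave. The failure comes only from the asymmetry of $\nu$.

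\subsection{Case (iii): Besov priors and tomography}

The coefficients of a Besov prior are symmetric and log-concave. Hence any polynomial decay of the singular values of $L$ gives convergence, whereas domination requires the singular values to be square summable. The planar Radon transform belongs to $\Sch_p$ exactly for $p>4$. It is therefore undominated, but it lies below the threshold for every admissible $\nu$. These examples, and spherically invariant noise, are discussed in Section \ref{examples}.

\smallskip
{\it Notations:} The standard basis of $\ell^2$ is $(e_j)$, and $P_n$ is the projection onto the span of $e_1,\dots,e_n$, which is identified with $\R^n$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the $\ell^p$-norm of the singular values. We use the standard inequalities
\begin{equation}\label{schatten}
\sum_j|Te_j|^r\le\|T\|_r^r\quad(r\ge2),\qquad \|T_1T_2\|_{p/2}\le\|T_1\|_p\|T_2\|_p .
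\end{equation}
For measures, $\|\cdot\|$ is the total variation norm, $\nu(f)=\int f\,d\nu$, and $\mu^{[M]}$ is the marginal of $\mu$ on the first $M$ coordinates. The derivative in the direction $u$ is $\partial_u$.

\subsection{A literature review}

For non-Gaussian priors, posterior convergence at the actual observation was proved in \cite{lss,helin,las}. Related approximation and stability results can be found in \cite{stuart,dhs,hn,sullivan,sprungk}, and recently in \cite{kat}. All of these works use a likelihood function. In \cite{lss}, the forward operator must even map the sample space of the prior into a space whose embedding into $H$ is Hilbert--Schmidt.

Two results reach undominated problems. The linear Gaussian case was treated in \cite{sari}; see \cite{cs} for a recent Gaussian treatment of tomography. The martingale method of \cite{petteri} allows general priors, but it requires increasing $\sigma$-algebras and evaluates the approximations at samples of the approximated models; see the discussion in \cite[Section 1.3]{las}. The approximation error method \cite{ks} accounts for the neglected terms by changing the noise model. Here the noise model is left unchanged.

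The closest finite-dimensional results that we know are those of Lee, Deb and Mukherjee \cite{ldm} on linear regression with a compactly supported product prior. They compare the posterior with its mean-field approximation, assuming that the off-diagonal part of $L^*L$ is a strict contraction on $\ell^4$ and has sufficiently short rows. The fourth powers of the row norms enter their error bound, just as they produce the exponent $8$ below. Their results do not concern truncation or the infinite-dimensional limit.

Several ideas in the proofs are borrowed. Moving a part of the Gaussian noise into the prior, in order to gain convexity, is a form of the decomposition of Bauerschmidt and Bodineau \cite{bb}. Replacing coefficients by others with the same moments is Lindeberg's method; see \cite{chat,km}. Iterating a Poincar\'e inequality to control polynomials is standard; see \cite{aw}. The evolution of conditional cumulants used in Section \ref{diverging} is familiar from stochastic localization \cite{eldan} and from the theory of Gaussian channels \cite{gwsv}.

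\section{Posterior distributions and their approximations}

\subsection{The statistical inverse problem}

\begin{definition}\label{adm}
A probability measure $\nu\ne\delta_0$ on $\R$ with mean zero is \emph{admissible} if $\nu*N(0,t)$ has a log-concave density for some $t>0$. We denote by $k(\nu)$ the smallest odd $r$ with $\nu(x^r)\ne0$, and set $k(\nu)=\infty$ if there is none.

A probability measure with mean zero is \emph{normalized} if its variance is at most $1$ and its convolution with $N(0,1)$ is log-concave. It is \emph{short} if it is supported in $[-\frac12,\frac12]$.
\end{definition}

An admissible $\nu$ has a finite exponential moment, because log-concave distributions have one. Hence $k(\nu)=\infty$ exactly when $\nu$ is symmetric. Marginals and convolutions of log-concave densities are log-concave by Pr\'ekopa's theorem (see \cite{bl}). Therefore centered log-concave densities are admissible, and an admissible distribution becomes normalized when the variable is multiplied by any sufficiently small constant.

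If $\nu$ is short and $e^{-V}$ is the density of $\nu*N(0,1)$, then $1-V''$ and $-V'''$ are the second and third cumulants of a probability measure on $[-\frac12,\frac12]$. Thus
\begin{equation}\label{V}
\tfrac34\le V''\le1,\qquad |V'''|\le1 .
\end{equation}
So short distributions, including $\delta_0$, are normalized, and every centered compactly supported $\nu\neq\delta_0$ is admissible.

Let $H$ be a real separable Hilbert space and let $L:\ell^2\to H$ be bounded. Let the $\xi_j$ be independent with an admissible distribution $\nu$, and let $\varepsilon$ be an independent isonormal Gaussian process on $H$. The observation \eqref{model} is the process
\[
Y(h)=\la\xi,L^*h\ra+\varepsilon(h),\qquad h\in H,
\]
where the series $\la\xi,v\ra=\sum_j\xi_jv_j$ converges almost surely and in $L^2$ for $v\in\ell^2$.

If $L$ is Hilbert--Schmidt, then $L\xi\in H$ almost surely, and the problem is dominated by the Cameron--Martin theorem \cite{bog}. The converse also holds.

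\begin{lemma}\label{undom}
If $L$ is not Hilbert--Schmidt, then no $\sigma$-finite measure dominates the conditional distributions of $Y$ given $\xi=x$ for almost every $x$.
\end{lemma}

\begin{proof}
Let $(h_i)$ be an orthonormal basis of $H$, let $\xi'$ be an independent copy of $\xi$, and put $Z_m=\sum_{i\le m}\la\xi-\xi',L^*h_i\ra^2$. Then $\E Z_m\to\infty$. The $L^4$- and $L^2$-norms of linear forms in $\xi-\xi'$ are comparable, so $\E Z_m^2\le C(\E Z_m)^2$. The Paley--Zygmund inequality gives $P(Z_\infty=\infty)>0$. Changing finitely many coefficients changes $(\la\xi-\xi',L^*h_i\ra)_i$ by an element of $\ell^2$, so this probability is $1$ by the zero-one law.

By the Cameron--Martin theorem, the conditional distributions given $x$ and given $x'$ are mutually singular for almost every pair $(x,x')$. If they had densities $r(x,y)$ with respect to a measure $\lambda$, which could be chosen jointly measurable, we would get $\int(\E\sqrt{r(\xi,y)})^2\,\lambda(dy)=0$. This is impossible.
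\end{proof}

\subsection{Approximated posterior distributions}

Let $Q$ be an orthogonal projection of $H$, and let $QY$ be the restriction of $Y$ to its range. We denote by $\mu^Q$ the conditional distribution of $\xi$ given $QY$. The \emph{posterior distribution} is $\mu=\mu^I$. The \emph{approximated posterior distribution} is the random probability measure
\begin{equation}\label{approx}
\mu_n^Q(dx)\ \propto\ \exp\Big(Y(QLx)-\tfrac12|QLx|^2\Big)\prod_{j\le n}\nu(dx_j),\qquad x\in\R^n,
\end{equation}
and $\mu_n=\mu_n^I$. These measures are only rescaled when $(\xi,L)$ is replaced by $(c\xi,L/c)$.

\begin{lemma}\label{mart}
If orthogonal projections $Q_i$ increase to $Q$, then $\E\|(\mu^{Q_i})^{[M]}-(\mu^Q)^{[M]}\|\to0$ for every $M$.
\end{lemma}

\begin{proof}
The conditional distributions of $QY$ given $(\xi_1,\dots,\xi_M)$ are mutually equivalent by the Cameron--Martin theorem. So the joint distribution of $(\xi_1,\dots,\xi_M)$ and $QY$ has a density with respect to the product of its two marginals. The corresponding densities for $Q_iY$ are its conditional expectations, and they converge to it in $L^1$ by the martingale convergence theorem.
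\end{proof}

We also use an elementary inequality. Let $\pi(dx,dy)=\pi(dx|y)\pi_2(dy)$ and $\pi'(dx,dy)=\pi'(dx|y)\pi'_2(dy)$ be finite measures, written with probability kernels. Since $\|\pi_2-\pi_2'\|\le\|\pi-\pi'\|$, the triangle inequality gives
\begin{equation}\label{cond}
\int\|\pi(\cdot|y)-\pi'(\cdot|y)\|\,\pi_2(dy)\le2\|\pi-\pi'\| .
\end{equation}

\section{The representation of finite-dimensional observations}

In the proofs the coefficients need not be identically distributed. A \emph{model} consists of a bounded operator $L:\ell^2\to H$ and normalized distributions $\nu_j$ for the independent coefficients $\xi_j$. A \emph{section of level $n$} is a choice of an integer $N\ge n$, a dimension $d$, and a linear contraction $Q:H\to\R^d$. For a section we write
\[
\Lambda=QLP_N:\R^N\to\R^d,\qquad \ell_j=\Lambda e_j,\qquad \lambda_j=|\ell_j|,\qquad \partial_j=\partial_{\ell_j}.
\]
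Let $W$ be a standard normal vector in $\R^d$, independent of $\xi$. For $m\le N$, let $q_m$ be the density of $\Lambda P_m\xi+W$, and let $\mu_m(\cdot|y)$ be the conditional distribution of $P_m\xi$ given that this vector equals $y$, as defined by the Bayes formula. Within a section, $Y$ denotes the vector $\Lambda P_N\xi+W$, whose density is $q_N$. The difference of the two scores is
\[
g_u=\partial_u\log(q_N/q_n),\qquad u\in\R^d .
\]
Constants $C$ never depend on the section. A quantity \emph{tends to zero uniformly} if its supremum over all sections of level $n$ tends to zero as $n\to\infty$.

\subsection{Basic bounds}

Assume that $\|L\|\le\frac12$. We may split $W$ as $\Lambda Z+(I-\Lambda\Lambda^*)^{1/2}W'$ with independent standard normal vectors $Z$ and $W'$. Then
\begin{equation}\label{borrow}
Y=\Lambda\zeta+(I-\Lambda\Lambda^*)^{1/2}W',
\end{equation}
where the $\zeta_j=\xi_j+Z_j$ are independent and log-concave.

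\begin{lemma}\label{basic}
Let $\|L\|\le\frac12$ and let $q$ be the density of $Y$.
\begin{enumerate}
\item[(a)] $-I\le\nabla^2\log q\le0$, and $|\partial_{u_1}\cdots\partial_{u_r}\log q|\le C_r|u_1|\cdots|u_r|$ for $r\ge2$.
\item[(b)] $P(|f(Y)-\E f(Y)|>t)\le Ce^{-t/C}$ for every $1$-Lipschitz function $f$.
\item[(c)] $\partial_u\log q(Y)$ has mean zero and $L^2$-norm at most $|u|$.
\end{enumerate}
\end{lemma}

Since $\delta_0$ is normalized, part (a) applies also to $q_m$ and to densities from which a coefficient has been removed.

\begin{proof}
By \eqref{borrow}, $q$ is log-concave. Up to a constant, $\log q(y)+|y|^2/2$ is a logarithmic Laplace transform, and its derivatives at $y$ are the cumulants of $\Lambda\xi$ given $Y=y$. The conditional covariance of $\Lambda\xi$ is therefore between $0$ and $I$ for all $y$. It follows that, for $|u|=1$, the centered conditional distribution of $\la u,\Lambda\xi\ra$ has Laplace transform at most $e^{t^2/2}$. This bounds all joint cumulants of order $r\ge2$ and proves (a).

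A log-concave distribution on $\R$ satisfies the Poincar\'e inequality with a constant bounded by a universal multiple of its variance \cite{bobkov}. The inequality tensorizes, passes to the $1$-Lipschitz image \eqref{borrow}, and implies (b); see \cite{ledoux}. Part (c) follows from $\partial_u\log q(Y)=-\E[\la u,W\ra\,|\,Y]$.
\end{proof}

\subsection{Two forms of local agreement}

\begin{definition}
A model has \emph{property (S)} if $\sup_{|u|\le1}\E[|g_u(Y)|\wedge1]$ tends to zero uniformly. It has \emph{property (T)} if, for every $s$,
\[
\sup_{\dim E\le s}\ \inf_w\|wq_n-q_N\|_{L^1}
\]
tends to zero uniformly. Here $E$ is a subspace of $\R^d$, and $w\ge0$ runs over the measurable functions that are invariant under translations by $E$.
\end{definition}

For $y\in E^\perp$, let $q_m^y$ be the restriction of $q_m$ to the fiber $y+E$, normalized to a probability density on $E$. Let $Y^\perp$ be the projection of $Y$ onto $E^\perp$. Taking the ratio of the marginal densities as $w$, and using \eqref{cond}, we get
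\begin{equation}\label{fiber}
\inf_w\|wq_n-q_N\|_{L^1}\le\E\big\|q_n^{Y^\perp}-q_N^{Y^\perp}\big\|_{L^1}\le2\inf_w\|wq_n-q_N\|_{L^1}.
\end{equation}

\begin{lemma}\label{equiv}
If $\|L\|\le\frac12$, then (S) and (T) are equivalent.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of smooth positive probability densities $f$ on $\R^s$ with $-I\le\nabla^2\log f\le0$. Expansion at the mode shows that $f\le(2\pi)^{-s/2}$. Moreover,
\[
\log f(z+\nabla\log f(z))\ge\log f(z)+\tfrac12|\nabla\log f(z)|^2 .
\]
Each member of a tight sequence in $\mathcal K$ is bounded below by a fixed constant at some point of a fixed ball. At that point its logarithmic gradient is therefore bounded too. By the Arzel\`a--Ascoli theorem, a subsequence converges in $L^1$ to a positive log-concave density, and the logarithms converge in $C^1_{\rm loc}$.

Let $f_i,\tilde f_i\in\mathcal K$, with $(f_i)$ tight. We claim that
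\begin{equation}\label{determ}
\|f_i-\tilde f_i\|_{L^1}\to0\quad\Longleftrightarrow\quad\int\big(|\nabla\log(f_i/\tilde f_i)|\wedge1\big)f_i\to0 .
\end{equation}
By passing to subsequences we may assume that $f_i\to f$ in the above sense. If the left side holds, then $(\tilde f_i)$ is tight and has the same limit, which gives the right side. If the right side holds, then the $1$-Lipschitz maps $\nabla\log(f_i/\tilde f_i)$ tend to zero locally uniformly. So $c_i\tilde f_i\to f$ locally uniformly for some constants $c_i$. We have $f\le f(0)/4$ on a large sphere, so log-concavity gives $c_i\tilde f_i(z)\le Ce^{-|z|/C}$ for large $i$. By dominated convergence, $c_i\to1$ and $\tilde f_i\to f$ in $L^1$. This proves \eqref{determ}.

Let $\dim E=s$. The fiber densities belong to $\mathcal K$ by Lemma \ref{basic}(a). The second moment of $q_N^{Y^\perp}$ has expectation at most $2s$. Hence $q_N^{Y^\perp}$ lies in a fixed tight family outside an event of arbitrarily small probability. Applying \eqref{determ} on the fibers, we see that the middle term of \eqref{fiber} tends to zero along a sequence of sections and subspaces if and only if $\sum_{i\le s}\E[|g_{u_i}(Y)|\wedge1]$ does, where $(u_i)$ is an orthonormal basis of $E$.
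\end{proof}

Property (T) survives the addition of finitely many coefficients, however strongly they are observed.

\begin{lemma}\label{head}
Suppose that a model has property (T) when $L$ is replaced by $L(I-P_M)$. Then the model itself has property (T), and $\E\|\mu_n(\cdot|Y)^{[M]}-\mu_N(\cdot|Y)^{[M]}\|$ tends to zero uniformly.
\end{lemma}

\begin{proof}
Let $n\ge M$, and let $q'_m$ be the densities for $L(I-P_M)$. Let $w$ be invariant under translations by $E+\operatorname{span}(\ell_1,\dots,\ell_M)$. On $\R^M\times\R^d$ consider the measures
\[
q'_N(y-\Lambda x)\prod_{j\le M}\nu_j(dx_j)\,dy,\qquad w(y)\,q'_n(y-\Lambda x)\prod_{j\le M}\nu_j(dx_j)\,dy .
\]
Since $w(y)=w(y-\Lambda x)$, their distance is $\|wq_n'-q_N'\|_{L^1}$. Their second marginals have the densities $q_N$ and $wq_n$, which gives (T). Their kernels are $\mu_N(\cdot|y)^{[M]}$ and $\mu_n(\cdot|y)^{[M]}$, so the last claim follows from \eqref{cond}.
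\end{proof}

\subsection{Short coefficients}

Assume that $\|L\|\le\frac12$ and that all $\nu_j$ are short. Put
\[
G=(I-\Lambda\Lambda^*)^{-1/2},\qquad K=G\Lambda,\qquad B=K^*G=(I-\Lambda^*\Lambda)^{-1}\Lambda^* .
\]
Then $\|G\|\le2$, $\|K\|^2\le\frac13$ and $|Bu|\le2|\Lambda^*u|$. Let $e^{-V_{m,j}}$ be the density of $\nu_j*N(0,1)$ for $j\le m$, and the density of $N(0,1)$ for $m<j\le N$. Write $V_m(z)=\sum_jV_{m,j}(z_j)$. By \eqref{borrow},
\begin{equation}\label{rep}
\begin{split}
\log q_m(y)&=\text{const}-\tfrac12|Gy|^2+\Psi_m(By),\\
\Psi_m(b)&=\log\int_{\R^N}\exp\big(\la b,z\ra-\tfrac12|Kz|^2-V_m(z)\big)\,dz .
\end{split}
\end{equation}
Let $\pi_{m,b}$ be the probability measure whose density is proportional to the last integrand. Its mean is $\nabla\Psi_m(b)$. The next lemma measures derivatives by
\[
\alpha_j=|\Lambda^*\ell_j|\le\lambda_j .
\]
By \eqref{schatten}, the $\alpha_j$ are summable with half the exponent needed for the $\lambda_j$.

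\begin{lemma}\label{deriv}
Fix an integer $a_0$, and let $|\Lambda^*u|\le1$. There are functions $\beta_j\ge0$ on $\R^d$ with $\sum_j\beta_j^2\le C$ such that, for $1\le a\le a_0$ and $m\in\{n,N\}$,
\[
|\nabla g_u|\le C,\qquad|\partial_j^ag_u|\le C\alpha_j^a,\qquad|\partial_j^a\partial_u\log q_m|\le\beta_j\alpha_j^{a-1}.
\]
The constant $C$ depends only on $a_0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{HS}
\|\nabla^a\partial_v\Psi_m(b)\|_{HS}\le C_a|v|,\qquad a\ge1,
\end{equation}
where $\|\cdot\|_{HS}$ is the Euclidean norm of a tensor. By \eqref{V} and the Brascamp--Lieb inequality \cite{bl}, the measure $\pi=\pi_{m,b}$ satisfies $\operatorname{Var}_\pi f\le2\pi(|\nabla f|^2)$. Define tensor-valued polynomials by
\[
A_a(z)=\nabla_t^a\exp\big(\la t,z\ra-\Psi_m(b+t)+\Psi_m(b)\big)\big|_{t=0}.
\]
Let $T$ be a symmetric tensor of order $a\ge1$. The polynomial $\la T,A_a\ra$ has $\pi$-mean zero, and its derivative with respect to $z_i$ is $a\la T(e_i,\cdot),A_{a-1}\ra$. By induction, its variance is at most $2^a(a!)^2\|T\|_{HS}^2$. Since $\la T,\nabla^a\partial_v\Psi_m(b)\ra=\operatorname{Cov}_\pi(\la v,z\ra,\la T,A_a\ra)$, the bound \eqref{HS} follows.

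By \eqref{rep}, $g_u(y)=\partial_{Bu}(\Psi_N-\Psi_n)(By)$. The first two claims follow from \eqref{HS}, since $|Bu|\le2$ and $|B\ell_j|\le2\alpha_j$. For the third claim, put $T_{m,a}=\nabla^a\partial_{Bu}\Psi_m(By)$. Then
\[
\partial_j^a\partial_u\log q_m(y)=-1_{\{a=1\}}(Bu)_j+T_{m,a}(B\ell_j,\dots,B\ell_j).
\]
We may take $\beta_j=|(Bu)_j|+\sum_{m,a}2^{a-1}\|T_{m,a}(B\Lambda e_j,\cdot)\|_{HS}$, because $\sum_j\|T_{m,a}(B\Lambda e_j,\cdot)\|_{HS}^2\le\|B\Lambda\|^2\|T_{m,a}\|_{HS}^2$.
\end{proof}

\section{Converging approximations}

In the next three lemmas, $k\ge3$ is an odd integer and $p=4(k-1)$. We call $L$ \emph{small} if $\|L\|_p\le\delta$, where $\delta\le\frac12$ is a sufficiently small positive constant. The constants $\delta$ and $C$ may depend on $p$ and, in Lemma \ref{three}, on $\nu$. We write
\[
\epsilon_M=\|L(I-P_M)\|_p .
\]
Then $\epsilon_M\to0$ as $M\to\infty$, and \eqref{schatten} gives
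\begin{equation}\label{sums}
\sum_{j>M}\lambda_j^p\le\epsilon_M^p,\qquad\sum_{j>M}\alpha_j^{2(k-1)}\le\|\Lambda^*\Lambda(I-P_M)\|_{p/2}^{p/2}\le\epsilon_M^{p/2}.
\end{equation}

\subsection{Symmetric short coefficients}

\begin{lemma}\label{one}
If $L$ is small and all $\nu_j$ are short and symmetric, then $\|g_u(Y)\|_{L^p}\le C\|L(I-P_n)\|$ for $|u|\le1$. In particular, (S) holds.
\end{lemma}

\begin{proof}
We sample from $\pi_{N,BY}$ and $\pi_{n,BY}$ with two Langevin iterations driven by the same noise. Let $0<\eta\le\frac12$, let $Z^i$ be independent standard normal vectors in $\R^N$, independent of $Y$, and put $z_m^0=0$ and
\[
z_m^{i+1}=z_m^i-\eta\big(\nabla V_m(z_m^i)+K^*Kz_m^i-BY\big)+\sqrt{2\eta}\,Z^i,\qquad m\in\{n,N\}.
\]
We stop at $i_0=\lceil\eta^{-2}\rceil$. Let $\Delta^i=z_N^i-z_n^i$ and
\[
D=\max_{i\le i_0}\ \sup_{|u|\le1}\|\la u,K\Delta^i\ra\|_{L^p}.
\]

By \eqref{borrow}, $BY=K^*K\zeta+K^*W'$. Each $\zeta_j$ is the image of a standard normal variable under an increasing map. This map is odd by symmetry, and it is $2$-Lipschitz by \eqref{V} and the contraction theorem \cite{caff}. Thus $z_m^i$ is an odd $C^1$-function of a finite-dimensional standard normal vector $\omega$.

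Let $J_m^i$ be the Jacobian of $z_m^i$ with respect to $\omega$. In each step, the Jacobian is multiplied by $I-\eta(\nabla^2V_m+K^*K)$, which has norm at most $1-\eta/2$, and two terms are added. The first has norm at most $C\eta$. The second is $\sqrt{2\eta}$ times the projection onto a new block of coordinates of $\omega$, so these contributions add in squares. Hence $\|J_m^i\|\le C$, and in particular $D<\infty$.

For $j\le n$ the two potentials $V_{m,j}$ coincide, and \eqref{V} gives
\[
|\Delta_j^{i+1}|\le(1-\eta/2)|\Delta_j^i|+\eta|\la Ke_j,K\Delta^i\ra| .
\]
So $\|\Delta_j^i\|_{L^p}\le2|Ke_j|D$. Summing the $p$th powers, we obtain
\begin{equation}\label{max}
\Big\|\max_{j\le n}|\Delta_j^i|\Big\|_{L^p}\le2\|K\|_pD .
\end{equation}

The difference $\Gamma^i=J_N^i-J_n^i$ satisfies $\Gamma^0=0$ and
\[
\Gamma^{i+1}=\big(I-\eta\nabla^2V_N(z_N^i)\big)\Gamma^i-\eta K^*K\Gamma^i-\eta\Sigma^iJ_n^i,
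\]
where $\Sigma^i=\nabla^2V_N(z_N^i)-\nabla^2V_n(z_n^i)$ is diagonal. Its $j$th entry is at most $|\Delta_j^i|$ in absolute value for $j\le n$, and at most $1$ for $j>n$. Therefore
\[
\Gamma^i=-\eta\sum_{l<i}U_{i,l}\big(K^*K\Gamma^l+\Sigma^lJ_n^l\big)
\]
with diagonal matrices $U_{i,l}$ of norm at most $(1-\eta/2)^{i-1-l}$. Diagonal matrices commute with $P_n$. Hence
\[
\|K\Gamma^i\|\le\eta\sum_{l<i}(1-\tfrac\eta2)^{i-1-l}\Big(\tfrac13\|K\Gamma^l\|+C\max_{j\le n}|\Delta_j^l|+C\|K(I-P_n)\|\Big).
\]
Let $D'$ be the maximum over $i\le i_0$ of the $L^p$-norm of $\|K\Gamma^i\|$. By \eqref{max},
\[
D'\le\tfrac23D'+C\|K\|_pD+C\|K(I-P_n)\| .
\]
The function $\la u,K\Delta^i\ra$ of $\omega$ is odd, so it has mean zero. The Gaussian inequality $\|f-\E f\|_{L^p}\le C_p\|\nabla f\|_{L^p}$ of \cite{pisier} gives $D\le CD'$. As $L$ is small, we conclude that $D\le C\|L(I-P_n)\|$.

The potentials of the two iterations are strongly convex and have Lipschitz gradients. For fixed $Y$, the distribution of $z_m^{i_0}$ therefore converges to $\pi_{m,BY}$ in the quadratic Wasserstein distance as $\eta\to0$; see \cite{dk}. Since $g_u(Y)=\la Gu,K\nabla(\Psi_N-\Psi_n)(BY)\ra$, the claim follows from Jensen's inequality and Fatou's lemma.
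\end{proof}

\subsection{Asymmetric short coefficients}

Symmetry was used above only to make a mean vanish. The threshold arises in the next lemma, where this mean has to be estimated.

\begin{lemma}\label{two}
Let $\tau$ be a short distribution whose odd moments of order less than $k$ vanish. If $L$ is small and $\nu_j=\tau$ for all $j$, then (S) holds, and $\|g_u(Y)\|_{L^2}\le C$ for $|u|\le1$.
\end{lemma}

\begin{proof}
Let $\bar\tau$ be the average of $\tau$ and its reflection. The signed measure $\sigma=\tau-\bar\tau$ annihilates the polynomials of degree less than $k$. Fix a section. For $\theta\in[0,1]^N$, give the $j$th coefficient the short distribution $\tau_j=\bar\tau+\theta_j\sigma$, both in $q_n$ and in $q_N$. Define
\[
b(\theta)=\sup_{|\Lambda^*u|\le1}|\E g_u(Y)|,\qquad\Phi(\theta)=\E\chi(g_u(Y))=\int\chi(g_u)\,q_N .
\]
In $\Phi$, the vector $u$ satisfies $|\Lambda^*u|\le1$, and $\chi(t)$ is either $t$ or $\sqrt{1+t^2}-1$. All derivatives of $\chi$ of positive order are bounded. The function $b$ is continuous, because $g_u$ depends linearly on $\Lambda^*u$. We shall prove that
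\begin{equation}\label{key}
b(\theta)\le1\quad\Longrightarrow\quad\sum_{j>M}\Big|\frac{\partial\Phi}{\partial\theta_j}(\theta)\Big|\le C\epsilon_M\quad\text{for all }M\ge0 .
\end{equation}

Assume that $b(\theta)\le1$. Write $g=g_u$ and $\gamma_j=g_{\ell_j}=\partial_j\log(q_N/q_n)$. Lemma \ref{deriv}, with $a_0=p+1$, and Lemma \ref{basic}(b) give
\begin{equation}\label{gamma}
\|g(Y)\|_{L^2}\le C,\qquad\|\gamma_j(Y)\|_{L^{2p}}\le C\alpha_j,\qquad|\partial_j^a\gamma_j|\le C\alpha_j^{a+1}\quad(1\le a\le p).
\end{equation}
Denote the derivative with respect to $\theta_j$ by a dot. Then
\begin{equation}\label{dot}
\dot\Phi=\int\chi(g)\,\dot q_N+\int\chi'(g)\,\partial_u\Big(\frac{\dot q_N}{q_N}-\frac{\dot q_n}{q_n}\Big)q_N ,
\end{equation}
and $\dot q_m=0$ if $j>m$. The densities are mixtures of Gaussians with bounded centers, and all other factors grow at most exponentially. This justifies \eqref{dot} and the integrations by parts below.

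\emph{Step 1: expansion of $\dot q_m$.} Let $j\le m$. Let $c_r$ be the Taylor coefficients of $t\mapsto\sigma(e^{tx})/\tau_j(e^{tx})$ at zero. They vanish for $r<k$, and $|c_r|\le C$ for $r\le p$. The functional
\[
\mathcal R(f)=\sigma(f)-\sum_{r=k}^pc_r\tau_j(f^{(r)})
\]
annihilates the polynomials of degree at most $p$. Hence $|\mathcal R(f)|\le C\sup_{|x|\le1/2}|f^{(p+1)}(x)|$. Let $q^\circ$ be the density $q_m$ with the $j$th coefficient removed, and put
\begin{equation}\label{psi}
\psi(x)=\log q^\circ(y-x\ell_j)-\log q^\circ(y).
\end{equation}
Applying $\mathcal R$ to $x\mapsto q^\circ(y-x\ell_j)$, we get
\begin{equation}\label{expand}
\dot q_m=\sum_{r=k}^pc_r(-\partial_j)^rq_m+R_mq_m,\qquad R_m=\frac{\mathcal R(e^\psi)}{\tau_j(e^\psi)} .
\end{equation}

\emph{Step 2: the remainder.} The number $h=-\partial_j\log q_m(y)$ is a weighted average of the values $\psi'(x)$, $|x|\le\frac12$. These values differ from each other by at most $\lambda_j^2$. Put $\bar h=\lambda_j+|h|$. Lemmas \ref{basic}(a) and \ref{deriv}, applied to $q^\circ$, give for $|x|\le\frac12$ and $1\le a\le p+1$
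\[
|\psi|\le\bar h/2,\qquad|\psi^{(a)}|\le C\bar h^a,\qquad|\partial_u\psi|\le C,\qquad|\partial_u\psi^{(a)}|\le C\bar h^{a-1}.
\]
It follows that $|R_m|+|\partial_uR_m|\le C\bar h^pe^{2\bar h}$. The function $h$ is $\lambda_j$-Lipschitz in $y$. By Lemma \ref{basic}(c), $\E h(Y)$ is zero for $m=N$ and equals $\E\gamma_j(Y)$ for $m=n$. Thus $|\E h(Y)|\le\lambda_j$. Since $\lambda_j\le\delta$, Lemma \ref{basic}(b) shows that $R_m(Y)$ and $\partial_uR_m(Y)$ have $L^2$-norm at most $C\lambda_j^p$. The remainders therefore contribute at most $C\lambda_j^p$ to \eqref{dot}.

\emph{Step 3: the main terms.} Let $k\le r\le p$. Each term of $\partial_j^r(\chi(g))$ contains a factor $\partial_j^ag$ with $a\ge1$. We bound one such factor by $2\beta_j\alpha_j^{a-1}$ and the others by the second estimate of Lemma \ref{deriv}. This gives
\[
\Big|\int\chi(g)\,\partial_j^rq_N\Big|=\Big|\int\partial_j^r(\chi(g))\,q_N\Big|\le C\alpha_j^{r-1}\E\beta_j(Y).
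\]
For the second integral in \eqref{dot}, apply the Leibniz rule to $\partial_uq_m=q_m\partial_u\log q_m$. It yields
\[
\partial_u\Big(\frac{\partial_j^rq_m}{q_m}\Big)=\sum_{a=1}^r\binom ra(\partial_j^a\partial_u\log q_m)\frac{\partial_j^{r-a}q_m}{q_m}.
\]
Multiply by $\chi'(g)q_N$ and integrate by parts $r-a$ times. Up to a constant, the $a$th term becomes
\[
\int q_m\,\partial_j^{r-a}\Big[\chi'(g)\,(\partial_j^a\partial_u\log q_m)\,\frac{q_N}{q_m}\Big].
\]
By Lemma \ref{deriv} and \eqref{gamma}, the $i$th derivatives of the three factors in the bracket are bounded by
\[
C\alpha_j^i,\qquad\beta_j\alpha_j^{a+i-1},\qquad C(\alpha_j+|\gamma_j|)^i\,\frac{q_N}{q_m},
\]
respectively. Thus every main term of order $r$ is at most $C\,\E[\beta_j(\alpha_j+|\gamma_j|)^{r-1}]$, with the functions evaluated at $Y$. Since $\sum_j\beta_j^2\le C$, the Cauchy--Schwarz inequality and \eqref{gamma} give
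\[
\sum_{j>M}\Big|\frac{\partial\Phi}{\partial\theta_j}\Big|\le C\Big(\sum_{j>M}\alpha_j^{2(k-1)}\Big)^{1/2}+C\sum_{j>M}\lambda_j^p .
\]
Now \eqref{key} follows from \eqref{sums}.

\emph{Step 4: conclusion.} By symmetry, $b(0)=0$. Apply \eqref{key} with $M=0$ and $\chi(t)=t$ along a segment starting from $\theta=0$. As long as $b\le1$, we have $b\le C\delta\le\frac12$. By continuity, $b\le\frac12$ on all of $[0,1]^N$. So \eqref{key} and \eqref{gamma} apply for every $\theta$, and the $L^2$-bound is proved.

Now take $\chi(t)=\sqrt{1+t^2}-1$ and $|u|\le1$. Let $\theta^M$ have its first $M$ entries equal to $1$ and the others equal to $0$. The corresponding model has property (S) by Lemmas \ref{one}, \ref{equiv} and \ref{head}. Together with the $L^2$-bound, this shows that $\sup_u\Phi(\theta^M)$ tends to zero uniformly for each fixed $M$. By \eqref{key}, $\Phi(1,\dots,1)\le\Phi(\theta^M)+C\epsilon_M$. Letting first $n\to\infty$ and then $M\to\infty$ gives (S).
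\end{proof}

\subsection{Unbounded coefficients}

\begin{lemma}\label{three}
Let $\nu$ be normalized, with vanishing odd moments of order less than $k$. Suppose that a short distribution $\tau$ has the same moments as $\nu$ up to order $2p$. If $L$ is small and $\nu_j=\nu$ for all $j$, then (S) holds.
\end{lemma}

\begin{proof}
The $i$th hybrid model has the coefficient distribution $\nu$ for $j\le i$ and $\tau$ for $j>i$. Fix a section, and let $Y^{(i)}$ be the observation in the $i$th hybrid. Expand a translate of the Gaussian density by Taylor's formula in $L^1$, with a remainder of order $p$. Since the moments agree, replacing $\nu$ by $\tau$ at the index $j$ changes the distribution of the observation by at most $C\lambda_j^p$. Hence
\begin{equation}\label{truth}
\|\operatorname{Law}(Y)-\operatorname{Law}(Y^{(M)})\|\le C\epsilon_M^p,\qquad M\ge0 .
\end{equation}

Fix $m\in\{n,N\}$. Let $q_m^{(i)}$ be the density $q_m$ of the $i$th hybrid, and evaluate all scores at the same observation:
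\[
s_i=\nabla\log q_m^{(i)}(Y).
\]
For $1\le i\le m$ put $\Omega_i=\{|\la\ell_i,s_{i-1}\ra|\le\lambda_i^{1/2}\}$. We claim that
\begin{equation}\label{step}
|s_i-s_{i-1}|\le C\lambda_i^p\quad\text{on }\Omega_i .
\end{equation}
Write $\lambda=\lambda_i$, remove the $i$th coefficient from $q_m^{(i)}$, and define $\psi$ by \eqref{psi} with $j=i$ and $y=Y$. For a unit vector $u$,
\[
\la u,s_i-s_{i-1}\ra=\frac{\nu(e^\psi\partial_u\psi)}{\nu(e^\psi)}-\frac{\tau(e^\psi\partial_u\psi)}{\tau(e^\psi)} .
\]
By Lemma \ref{basic}(a), $\psi'(0)x-\lambda^2x^2/2\le\psi(x)\le\psi'(0)x$. By Jensen's inequality, both denominators are at least $e^{-\lambda^2/2}$. The number $-\la\ell_i,s_{i-1}\ra$ is an average of $\psi'$ over $[-\frac12,\frac12]$, so $|\psi'(0)|\le2\lambda^{1/2}$ on $\Omega_i$. Lemma \ref{basic}(a) also gives $|\psi^{(a)}|\le C\lambda^a$ for $a\ge2$, $|\partial_u\psi(x)|\le\lambda|x|$, and $|\partial_u\psi^{(a)}|\le C\lambda^a$ for $a\ge1$. On $\Omega_i$, the derivatives of order $2p$ of $e^\psi$ and of $e^\psi\partial_u\psi$ are therefore bounded by
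\[
C\lambda^p(1+|x|)^{2p+1}\exp(2\lambda^{1/2}|x|).
\]
The measure $\nu$ has an exponential moment and $\lambda\le\delta$. Taylor's formula now shows that the two numerators, and the two denominators, differ by at most $C\lambda^p$. The second quotient is bounded by $\lambda$, and \eqref{step} follows.

Next we show by induction that $P(\Omega_i^c)\le\lambda_i^p$. By Lemma \ref{two}, Lemma \ref{basic}(c), and \eqref{truth} with $M=0$, there is a constant $C_0$ such that $P(|\la u,s_0\ra|\le C_0)\ge\frac34$ for all unit vectors $u$. Suppose that the claim holds for the indices below $i$. By \eqref{step}, $|s_{i-1}-s_0|\le C\delta^p\le1$ with probability at least $1-\delta^p\ge\frac34$. Thus
\[
P(|\la u,s_{i-1}\ra|\le C_0+1)\ge\tfrac12 .
\]
The variable $\la u,s_{i-1}\ra$ is a $1$-Lipschitz function of $Y$. By Lemma \ref{basic}(b), its mean is bounded by a constant that does not depend on $i$. The same lemma then gives $P(\Omega_i^c)\le C\exp(-\lambda_i^{-1/2}/C)\le\lambda_i^p$, since $\lambda_i\le\delta$. (If $\lambda_i=0$, there is nothing to prove.) This completes the induction.

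Consequently, the score of $q_m$ and the score of $q_m^{(M)}$, both evaluated at $Y$, differ by at most $C\epsilon_M^p$ outside an event of probability at most $\epsilon_M^p$. Let $g_u^{(M)}$ be the score difference in the $M$th hybrid. Using both values of $m$ and \eqref{truth}, we obtain
\[
\E[|g_u(Y)|\wedge1]\le\E\big[|g_u^{(M)}(Y^{(M)})|\wedge1\big]+C\epsilon_M^p,\qquad|u|\le1 .
\]
The $M$th hybrid has property (S) by Lemmas \ref{two}, \ref{equiv} and \ref{head}. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Convergence of the posterior distributions}

We return to the problem \eqref{model}.

\begin{theorem}\label{conv}
Let $\nu$ be admissible, and let $L\in\Sch_p$ for some finite $p\le4(k(\nu)-1)$. Then, for every $M$,
\begin{equation}\label{unif}
\lim_{n\to\infty}\ \sup_Q\ \E\big\|(\mu_n^Q)^{[M]}-(\mu^Q)^{[M]}\big\|=0,
\end{equation}
where the supremum is over all orthogonal projections of $H$. If orthogonal projections $Q_m$ increase to $I$, the choice $Q_m=I$ included, then
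\[
\lim_{n,m\to\infty}\E\big\|(\mu_n^{Q_m})^{[M]}-\mu^{[M]}\big\|=0 .
\]
\end{theorem}

\begin{proof}
By increasing $p$ we may assume that $p=4(k-1)$ for an odd integer $k$ with $3\le k\le k(\nu)$. Gauss quadrature gives a finitely supported probability measure $\tau$ with the same moments as $\nu$ up to order $2p$. After rescaling, $\nu$ is normalized and $\tau$ is short.

It suffices to consider large $M$, for which $L(I-P_M)$ is small. By Lemmas \ref{three} and \ref{equiv}, the hypothesis of Lemma \ref{head} is satisfied. So the model has property (T), and
\begin{equation}\label{finite}
\E\|\mu_n(\cdot|Y)^{[M]}-\mu_N(\cdot|Y)^{[M]}\|\le\rho_n
\end{equation}
in all sections of level $n$, where $\rho_n\to0$.

Let $Q$ have finite rank, and identify its range with $\R^d$. Since $\E|QL(I-P_N)\xi|^2\to0$, the joint distribution of $(\xi_1,\dots,\xi_M)$ and $QLP_N\xi+W$ converges in variation to that of $(\xi_1,\dots,\xi_M)$ and $QY$. The kernel $\mu_n(\cdot|y)$ does not depend on $N$, and $\mu_n(\cdot|QY)=\mu_n^Q$. By \eqref{cond} and \eqref{finite}, the expectation in \eqref{unif} is at most $\rho_n$.

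For a general $Q$, choose finite-rank projections $Q_i$ that increase to $Q$ and whose ranges contain $QLe_1,\dots,QLe_n$. Then $\mu_n^{Q_i}=\mu_n^Q$, and Lemma \ref{mart} extends the bound to $Q$. The last claim follows from \eqref{unif} and Lemma \ref{mart}.
\end{proof}

\begin{theorem}\label{func}
Let $\nu$, $L$ and $Q_m$ be as in Theorem \ref{conv}. Let $F$ be a separable Hilbert space, let $\sum_j|\phi_j|_F^2<\infty$, and put $X=\sum_j\xi_j\phi_j$. As $n,m\to\infty$, the images of $\mu_n^{Q_m}$ under $x\mapsto\sum_jx_j\phi_j$ converge weakly on $F$, in probability, to the conditional distribution of $X$ given $Y$. If $\nu$ is log-concave, then their means converge in probability to $\E[X|Y]$ in the norm of $F$.
\end{theorem}

\begin{proof}
Rescale as in the previous proof. Let $n_i,m_i\to\infty$, and let $x^{(i)}$ be a random vector whose conditional distribution given $Y$ is $\mu_{n_i}^{Q_{m_i}}$. In view of Theorem \ref{conv}, the expected bounded Lipschitz distance on $F$ tends to zero once we show that
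\begin{equation}\label{tail}
\lim_{M\to\infty}\ \sup_i\ \E\Big[\Big|\sum_{j>M}x_j^{(i)}\phi_j\Big|_F\wedge1\Big]=0 .
\end{equation}

Fix $v\in\ell^2$. The operator $x\mapsto(Lx,\la v,x\ra)\in H\oplus\R$ is in $\Sch_p$, so the corresponding model has property (T) by the previous proof. Apply \eqref{fiber} to the contractions $Q\oplus1$, with the last coordinate axis as $E$. The two fiber densities over $y\in\R^d$ are the distributions of $\la v,x\ra+W_0$, where $W_0$ is an independent standard normal variable and $x$ has the distribution $\mu_n(\cdot|y)$ or $\mu_N(\cdot|y)$. Their mean distance tends to zero uniformly. The second distribution, averaged over $y$, has second moment at most $1+|v|^2$. Let $N\to\infty$, and recall that each $\mu_n^Q$ can be written with a finite-rank projection. We conclude that the sequence $(\la v,x^{(i)}\ra)_i$ is bounded in probability.

The maps $v\mapsto\la v,x^{(i)}\ra$ are thus continuous, linear and pointwise bounded from $\ell^2$ into the space of random variables with convergence in probability. By the Banach--Steinhaus theorem \cite[Theorem 2.6]{rudin}, they are equicontinuous. Let $Z$ be an independent isonormal process on $F$, and put $v^M=(1_{\{j>M\}}Z(\phi_j))_j$. Then $\E|v^M|^2\to0$, so $\la v^M,x^{(i)}\ra\to0$ in probability, uniformly in $i$. Given $x^{(i)}$, this variable is centered normal with standard deviation $|\sum_{j>M}x_j^{(i)}\phi_j|_F$. This proves \eqref{tail}.

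If $\nu$ is log-concave, then so are the image measures. Every subsequence has a further subsequence along which they converge weakly almost surely. For almost every outcome, some centered ball then has measure at least $\frac23$ under all of them. By Borell's lemma \cite{borell}, the norm has exponential tails uniformly along this subsequence. Weak convergence and uniform integrability of the norm imply that the means converge in $F$.
\end{proof}

\section{Diverging approximations}\label{diverging}

In this section $\nu$ is admissible and $k=k(\nu)<\infty$. After rescaling, $\nu$ is normalized. For $0<a\le\frac14$, let $\kappa_r(h,a)$ be the $r$th cumulant of the probability measure proportional to $e^{hx-ax^2/2}\nu(dx)$.

\begin{lemma}\label{bias}
Let $\xi,\xi'\sim\nu$ and $W\sim N(0,1)$ be independent, and put $h=a(\xi+\xi')+\sqrt a\,W$. Then
\[
\E\kappa_1(h,a)=\frac{\nu(x^k)\,\nu(x^{k-1})}{(k-1)!}\,a^{k-1}+O(a^k),
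\]
and $\E[\kappa_1(h+z,a)^2+\kappa_2(h+z,a)]\le C$ for $|z|\le\sqrt a$.
\end{lemma}

\begin{proof}
Let $h_a=a\xi+W_a$, where $(W_a)$ is an independent Brownian motion. Then $h$ has the distribution of $h_a+a\xi'$. The variables $\kappa_r=\kappa_r(h_a,a)$ are the conditional cumulants of $\xi$ given $h_a$. By Jensen's inequality, all their moments are bounded uniformly in $a$. We first show that
\begin{equation}\label{shift}
\E\big[(1+|\xi'|)^k\,\kappa_r(h_a+\theta a\xi'+z,a)^2\big]\le C_r,\qquad0\le\theta\le1,\quad|z|\le\sqrt a .
\end{equation}
Condition on $\xi'$. If $|\xi'|\le a^{-1/2}$, then $h_a$ is shifted by at most $2\sqrt a$. The shift of $W_a$ has a Cameron--Martin density with $L^2$-norm at most $e^2$, and the Cauchy--Schwarz inequality applies. The event $|\xi'|>a^{-1/2}$ has probability at most $C\exp(-a^{-1/2}/C)$. On this event we use Lemma \ref{basic}(a) for one coefficient with $\ell_1=\sqrt a$. It gives $|\kappa_r(\cdot,a)|\le C_ra^{-r/2}$ for $r\ge2$, and it shows that $\kappa_1(\cdot,a)$ is $a^{-1}$-Lipschitz. This proves \eqref{shift}, which contains the second claim.

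Since $\partial_h\kappa_r=\kappa_{r+1}$, Taylor's formula and \eqref{shift} give
\begin{equation}\label{taylor}
\E\kappa_1(h,a)=\sum_{s=0}^{k-1}\frac{\nu(x^s)\,a^s}{s!}\,\E\kappa_{s+1}(h_a,a)+O(a^k).
\end{equation}
The term $s=0$ is $\E\xi=0$, and the terms with odd $s$ vanish.

For the remaining terms, write $dh_a=\kappa_1\,da+d\widetilde W_a$, where $\widetilde W$ is the innovation Brownian motion. The function $\kappa_0=\log\int e^{hx-ax^2/2}\nu(dx)$ satisfies $\partial_a\kappa_0=-\frac12(\kappa_2+\kappa_1^2)$. It\^o's formula gives
\[
d\kappa_r=\kappa_{r+1}\,d\widetilde W_a-\frac12\sum_{i=1}^{r-1}\binom ri\kappa_{i+1}\kappa_{r-i+1}\,da .
\]
Hence, for a polynomial $f$ in $\kappa_2,\kappa_3,\dots$, we have $\frac d{da}\E f=\E\mathcal Lf$, where $\mathcal Lf$ is again such a polynomial. Give $\kappa_r$ the weight $r$. The operator $\mathcal L$ raises the weight of each monomial by $2$, and it raises the largest index by at most $1$. It does not raise the largest index when $f=\kappa_r$.

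Let $r$ be odd with $3\le r<k$, and let $0\le i\le k-r$. Then $\mathcal L^i\kappa_r$ has odd weight and involves only indices below $k$. Each of its monomials therefore contains an odd cumulant of order less than $k$, and vanishes at $a=0$. Thus $\E\kappa_r(h_a,a)=O(a^{k-r+1})$, and the term $s=r-1$ in \eqref{taylor} is $O(a^k)$. Finally, the $k$th cumulant of $\nu$ equals $\nu(x^k)$, so $\E\kappa_k(h_a,a)=\nu(x^k)+O(a)$.
\end{proof}

\begin{theorem}\label{div}
Let $\nu$ be admissible with $k=k(\nu)<\infty$. There are an injective operator $L$ that belongs to $\Sch_p$ for all $p>4(k-1)$, and integers $n_i\to\infty$, such that
\[
\mu_{n_i}(\{x:x_1\ge t\})\longrightarrow0\quad\text{in probability}
\]
for every $t$ with $\nu((-\infty,t))>0$. In particular, $\mu_n^{[1]}$ does not converge weakly in probability to $\mu^{[1]}$.
\end{theorem}

\begin{proof}
Let $\varsigma$ be the sign of $\nu(x^k)$. For $i\ge1$ put
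\[
c_i=2^{-i-2},\qquad\lambda_i=\exp(-8^i),\qquad N_i=\big\lceil64^i\lambda_i^{-4(k-1)}\big\rceil .
\]
Split the coefficients after $\xi_1$ into consecutive blocks. The $i$th block consists of $N_i$ coefficients $\xi_{ij}$ followed by $N_i$ coefficients $\xi'_{ij}$. Define $L$ by the observations
\[
Y_{ij}=\lambda_i(\xi_{ij}+\xi'_{ij})+\varepsilon_{ij},\qquad Y'_{ij}=\lambda_i\xi'_{ij}+\varepsilon'_{ij},
\]
\[
Y_i=c_i\xi_1+U_i,\qquad U_i=\varsigma c_iN_i^{-1/2}\sum_j\xi_{ij}+\varepsilon_i,
\]
with independent standard normal noise terms. The operator $L$ is injective. The first line defines a direct sum of $2\times2$ matrices, $N_i$ of which have norm at most $2\lambda_i$ for each $i$. The second line defines a Hilbert--Schmidt operator. Since $\sum_iN_i\lambda_i^p<\infty$ for $p>4(k-1)$, the operator $L$ belongs to all these classes.

Let $n_i$ be the position of the last unprimed coefficient of the $i$th block. In the $n_i$-term model, let $f_l$ be the conditional density of $U_l$ given $(Y_{lj},Y'_{lj})_j$, evaluated at the actual values of these observations. It is the standard normal density for $l>i$. The operator of a single block, with $\xi_1$ removed, has norm at most $\frac12$. So $-1\le(\log f_l)''\le0$ by Lemma \ref{basic}(a). The blocks are independent given the first coefficient. Hence $\mu_{n_i}^{[1]}$ is proportional to $e^{\Theta_i(t)}\nu(dt)$, where $\Theta_i$ is concave and
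\begin{equation}\label{theta}
\Theta_i'(t)=-\sum_lc_l(\log f_l)'(Y_l-c_lt).
\end{equation}
We show that $\Theta_i'(t)\to-\infty$ in probability for each fixed $t$.

For $l<i$, the block is correctly specified, and $(\log f_l)'(Y_l-c_l\xi_1)$ has $L^2$-norm at most $1$ by Lemma \ref{basic}(c). For $l>i$, this variable equals $-U_l$ and has $L^2$-norm at most $2$. The functions $(\log f_l)'$ are $1$-Lipschitz and $\sum_lc_l<\infty$. So the sum of the terms $l\ne i$ in \eqref{theta} is bounded in $L^1$, uniformly in $i$.

Consider the term $l=i$, and drop the index from $c_i,\lambda_i,N_i,f_i$. Put $a=\lambda^2$ and $h_j=\lambda Y_{ij}$. The $h_j$ are independent copies of the variable $h$ of Lemma \ref{bias}. The function $f$ is the density of $\varsigma cN^{-1/2}\sum_jx_j+W$, where $W$ is standard normal, $x_j$ has the distribution proportional to $e^{h_jx-ax^2/2}\nu(dx)$, and all these variables are independent. Let $\tilde f(y)$ be the probability density proportional to $e^{-iy/c}f(y)$, and put $z=-\varsigma iN^{-1/2}$. Then $|z|\le\sqrt a$, and $\tilde f$ has the mean and variance
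\[
\bar y=-\frac ic+\frac{\varsigma c}{\sqrt N}\sum_j\kappa_1(h_j+z,a),\qquad v=1+\frac{c^2}N\sum_j\kappa_2(h_j+z,a).
\]
By Lemma \ref{bias}, $\E v\le C$ and $\operatorname{Var}\bar y\le C$. Since $\nu(x^{k-1})>0$ and $\sqrt N\,a^{k-1}\ge8^i$, the same lemma gives, for large $i$,
\[
\E\bar y\ge-\frac ic+\varsigma c\sqrt N\,\E\kappa_1(h,a)-Cci\ge\frac{4^i}C-Ci2^i .
\]
Thus $\bar y\to\infty$ in probability, while $Y_i-ct$ is bounded in $L^2$.

Integration by parts gives $\int(\log f)'\tilde f=i/c$. As $(\log f)'$ is $1$-Lipschitz, it follows that $(\log f)'(\bar y)\ge i/c-\sqrt v$. The function $(\log f)'$ is non-increasing. So, with probability tending to one,
\[
c\,(\log f)'(Y_i-ct)\ge i-\sqrt v .
\]
This proves that $\Theta_i'(t)\to-\infty$ in probability.

Finally, let $\nu((-\infty,t))>0$, and choose $t_1<t_2<t$ with $\nu([t_1,t_2])>0$. When $\Theta_i'(t_1)<0$, concavity gives
\[
\mu_{n_i}^{[1]}([t,\infty))\le\frac{\exp(\Theta_i'(t_1)(t-t_2))}{\nu([t_1,t_2])},
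\]
which tends to zero in probability. Thus $\mu_{n_i}^{[1]}$ concentrates at the left end of the support of $\nu$, or escapes to $-\infty$. It cannot converge to $\mu^{[1]}$, since $\E\mu^{[1]}=\nu$ is not a point mass.
\end{proof}

Theorems \ref{conv} and \ref{div} together give the main result.

\begin{corollary}\label{main}
Let $\nu$ be admissible and $0<p<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $L\in\Sch_p$ and every $M$, $\E\|\mu_n^{[M]}-\mu^{[M]}\|\to0$.
\item[(b)] For every injective $L\in\Sch_p$, $\mu_n^{[1]}\to\mu^{[1]}$ weakly in probability.
\item[(c)] $p\le4(k(\nu)-1)$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{examples}

\subsection{Besov priors}

Let $(\psi_j)$ be a sufficiently regular orthonormal wavelet basis of $L^2(\mathbf T^d)$, ordered by scale, and let $1\le q<\infty$. The $B^s_{qq}$-prior of \cite{lss} is the distribution of
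\[
X=\sum_jj^{-s_0/d}\xi_j\psi_j,\qquad s_0=s+\frac d2-\frac dq,
\]
where $\xi_j$ has a density proportional to $\exp(-|x|^q)$. This distribution is symmetric and log-concave. The map from the coefficients to the series is an isomorphism of $\ell^2$ onto the Sobolev space $H^{s_0}$.

Suppose that $A:H^{s_0-\eta}\to H$ is bounded for some $\eta>0$. The singular values of $L$ are then $O(j^{-\eta/d})$, so $L\in\Sch_p$ for $p>d/\eta$. By Theorem \ref{func}, the approximated posterior distributions and their means converge in probability in $H^t$ for every $t<s-d/q$. This holds however the refinements of the unknown and of the data are interleaved. If $A$ is an isomorphism of $H^{s_0-\eta}$ onto $H$, then Lemma \ref{undom} shows that the problem is undominated throughout the range $0<\eta\le d/2$.

\subsection{X-ray tomography}

For $d=2$ and $s=q=1$ we have $s_0=0$. So the $B^1_{11}$-prior is $X=\sum_j\xi_j\psi_j$ with Laplace coefficients. Identify $\mathbf T^2$ with a square inside the unit disc, and let $A$ be the Radon transform into $H=L^2(S^1\times[-1,1])$.

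As a map from $L^2$ of the disc into the data space with weight $(1-t^2)^{-1/2}$, the Radon transform has singular values proportional to $(m+1)^{-1/2}$ with multiplicity $m+1$; see \cite{natterer}. The weight is at least $1$, so $L\in\Sch_p$ for all $p>4$. On the other hand, the kernel of $A^*A$ is a multiple of $|x-x'|^{-1}$, which is not square integrable. Hence $L\notin\Sch_4$, and in particular the problem is undominated.

Since $L\in\Sch_8$, Theorems \ref{conv} and \ref{func} apply to the $B_{11}^1$-prior. They apply equally to every other admissible $\nu$ and every orthonormal basis of $L^2$ of the square. Limited-angle and region-of-interest data are obtained by composing $L$ with a projection, so they are covered as well.

\subsection{Skewed and higher-order asymmetric coefficients}

The centered exponential and gamma distributions, and the centered Bernoulli distributions with parameter different from $\frac12$, are admissible with $k=3$. Their threshold is $p=8$. An admissible distribution with a vanishing third moment and a non-vanishing fifth moment has the threshold $p=16$.

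\subsection{Spherically invariant noise}

Let $Y=L\xi+\gamma\varepsilon$, where $\gamma>0$ is an independent random variable and $H$ is infinite-dimensional. This is the non-Gaussian noise model of \cite[Section 5.4]{las}, where it is observed that $\gamma$ can be read from the data. This remains true for every compact $L$. Indeed, $L^*h_i\to0$ for an orthonormal sequence $(h_i)$, so $m^{-1}\sum_{i\le m}Y(h_i)^2\to\gamma^2$ in probability. Define the approximations by \eqref{approx} with $Y/\gamma$ and $L/\gamma$ in place of $Y$ and $L$. By conditioning on $\gamma$ and using dominated convergence, we obtain the convergence to $\mu$ stated in Theorems \ref{conv} and \ref{func}. No moments of $\gamma$ are needed.

\section{Conclusions}

For random series priors with admissible coefficients, the existence of a likelihood does not mark the limit of posterior convergence. Domination ends at the Schatten exponent $2$, while convergence continues exactly up to $4(k-1)$. The exponent depends on the coefficient distribution only through its first non-vanishing odd moment. In particular, an arbitrarily small skewness lowers the range from all finite exponents to $p\le8$.

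Some questions are not answered here. The convergence is proved in mean and in probability over the data, and hence almost surely only along subsequences. For symmetric $\nu$, we do not know what happens for bounded operators outside all Schatten classes. Heavy-tailed coefficients are not admissible, and nonlinear forward maps are not treated. It would also be useful to know how far the threshold moves when the neglected terms are included in the noise model, as in \cite{ks}.

\end{document}
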